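# What Remains of the Dependence between the Sample Quantile and Measures of Dispersion for Heavy-Tailed Augmented GARCH(1,1) Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For augmented GARCH processes with a finite moment of order $2r$, the sample quantile and the $r$-th absolute centred sample moment are known to have a correlated Gaussian limit. We determine what remains of this dependence when that moment is infinite, for polynomial GARCH(1,1) processes and all $r\ge2$. The two estimators become asymptotically independent, and we compute the leading correction to their copula for every tail index. If $\alpha\le 2$ is the tail index of $|X|^r$, the correction has order $(\log n)^{-1/2}$, $n^{1/2-1/\alpha}$, $n^{-1/2}\log^2n$ or $n^{-1/2}\log n$, according as $\alpha=2$, $1<\alpha<2$, $\alpha=1$ or $\alpha<1$. For $\alpha>1$ its coefficient comes from the covariance of the Gaussian theory. For $\alpha\le1$ it comes from the duration of volatility bursts.

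*AMS classification:* 60F05; 60G10; 60G70; 62H20; 62M10

## 1 Introduction and Notation

Bräutigam and Kratz [4] proved a bivariate functional central limit theorem for the sample quantile and the $r$-th absolute centred sample moment of an augmented GARCH process. The off-diagonal entry $\Gamma^{(r)}_{12}$ of their covariance matrix is behind the pro-cyclicality of historical risk measures: a calm sample tends to underestimate the Value-at-Risk [3]. Their theorem requires $\mathbb E|X|^{2r}<\infty$. For the sample variance this is a fourth moment, which GARCH models fitted to returns often lack [13]. We ask how much dependence is left in that case, and what produces it.

First-order theory does not answer this question. Stable limits for GARCH processes and affine recursions are well understood, see [13], [2], [9] and [6]. Gaussian and extreme components are also known to decouple in the limit, see [14] for iid vectors and [11] for the sum and maximum of a mixing sequence. One therefore expects asymptotic independence, and the dependence has to be sought in the next term. We know of no earlier result on this term for GARCH processes.

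We compute it for all tail indices. As long as $\mathbb E|X|^r<\infty$, the series defining $\Gamma_{12}^{(r)}$ converges, and it reappears as the coefficient of a slowly vanishing correction. When $\mathbb E|X|^r=\infty$, which includes the sample variance of an integrated GARCH process, the mechanism changes. The bursts that dominate the dispersion last for a time of order $\log n$, and they move the quantile through the signs of the returns they contain.

The main result is stated in Section 2 and specialised to standard models in Section 3. Section 4 contains the proofs.

**Notation.** As in [4], $F_X$, $f_X$ and $q=q_X(p)$ denote the stationary distribution function, density and quantile of order $p\in(0,1)$. The estimators are
$$q_n(p)=X_{(\lceil np\rceil)},\qquad \hat m(X,n,r)=\frac1n\sum_{k=1}^n|X_k-\bar X_n|^r .$$
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The positive constants $C$ and $c_0$ may change from line to line.

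## 2 The Bivariate Expansion

Let $(\epsilon_k)$ be iid, let $\omega,\nu>0$, and let $c\ge0$ be measurable. We consider the stationary solution of
$$X_k=\sigma_k\epsilon_k,\qquad \sigma_{k+1}^\nu=\omega+c(\epsilon_k)\sigma_k^\nu, \tag{1}$$
and put $A_k=c(\epsilon_k)^{1/\nu}$. Two conditions are imposed.

- $(D)$ The innovation $\epsilon_0$ has mean 0, variance 1, and a bounded, continuous, positive density.
- $(K)$ The variable $A_0$ has a density, $\mathbb EA_0^\kappa=1$ for some $\kappa>0$, and $\mathbb E[A_0^{-\eta_0}+A_0^{\kappa+\eta_0}+|\epsilon_0|^{\kappa+\eta_0}]<\infty$ for some $\eta_0>0$.

By convexity, $\mathbb EA_0^u<1$ for $0<u<\kappa$, so the stationary solution exists. The Kesten–Goldie theorem ([12]; [8], Theorem 4.1) and Breiman's lemma give a constant $C_\sigma>0$ such that
$$\mathbb P(\sigma_0>y)\sim C_\sigma y^{-\kappa},\qquad \mathbb P(|X_0|>y)\sim C_\sigma\mathbb E|\epsilon_0|^\kappa\,y^{-\kappa}. \tag{2}$$
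Fix an integer $r\ge2$ and put $\alpha=\kappa/r$. Then $\mathbb E|X_0|^{2r}=\infty$ exactly when $\alpha\le2$.

Three groups of constants enter the result. The first comes from the Gaussian theory. Let $Z_k=|X_k|^r-\tau X_k$, where $\tau=r\,\mathbb E[|X_0|^{r-1}\operatorname{sgn}X_0]$ if $\alpha\ge1$, and $\tau=0$ otherwise. Put
$$\varsigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(1_{X_0\le q},1_{X_k\le q}),\qquad \Sigma=-\sum_{k\in\mathbb Z}\operatorname{Cov}(1_{X_0\le q},Z_k)\quad(\alpha>1).$$
In the notation of [4], $\varsigma^2=f_X(q)^2\,\Gamma_{11}^{(r)}$ and $\Sigma=f_X(q)\,\Gamma_{12}^{(r)}$.

The second group describes the limit law of the dispersion. Put
$$w=|\epsilon_0|^r,\qquad R'=\sum_{k\ge1}|\epsilon_k|^r(A_0\cdots A_{k-1})^r,\qquad R=w+R',\qquad K=C_\sigma\mathbb E[R^\alpha-R'^\alpha].$$
Let $G$ and $g$ be the distribution function and density of the law with characteristic function $e^{\psi}$. Here $\psi(t)=-t^2/2$ if $\alpha=2$, and otherwise
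$$\psi(t)=\int_0^\infty\big(e^{itu}-1-itu\,\iota(u)\big)\,\alpha u^{-\alpha-1}du,$$
with $\iota(u)=0$, $1_{u\le1}$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

The third group describes the rise and the fall of a volatility burst:
$$\mu_+=\mathbb E[A_0^\kappa\log A_0],\quad p_+=\mathbb E[A_0^\kappa1_{\epsilon_0<0}],\qquad \mu_-=-\mathbb E\log A_0,\quad p_-=\mathbb P(\epsilon_0<0).$$
Both $\mu_+$ and $\mu_-$ are positive. We put
$$B=\frac{p-p_+}{\mu_+}+\frac{p-p_-}{\mu_-}. \tag{3}$$

For $n\ge2$ both estimators have continuous laws; note that $\hat m$ is strictly convex in $\epsilon_n$. Let $\mathcal C_n$ be the copula of $(q_n(p),\hat m(X,n,r))$.

**Theorem 1 (bivariate expansion).** *Assume $(D)$, $(K)$ and $\alpha\le2$. Then $\varsigma>0$, $0<K<\infty$, and*
$$\mathcal C_n(u,v)=uv+\rho\,\delta_n\,\varphi(\Phi^{-1}(u))\,J(G^{-1}(v))+o(\delta_n), \tag{4}$$
*where $\delta_n$, $\rho$ and $J$ are as follows.*

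| tail index | $\delta_n$ | $\rho$ | $J(y)$ |
|---|---|---|---|
| $\alpha=2$ | $(\log n)^{-1/2}$ | $\Sigma/(\varsigma K^{1/2})$ | $g(y)$ |
| $1<\alpha<2$ | $n^{1/2-1/\alpha}$ | $\Sigma/(\varsigma K^{1/\alpha})$ | $g(y)$ |
| $\alpha=1$ | $n^{-1/2}\log^2n$ | $B/(2r\varsigma)$ | $g(y)$ |
| $0<\alpha<1$ | $n^{-1/2}\log n$ | $B/(r\alpha^2\varsigma)$ | $y\,g(y)$ |

*The expansion is uniform for $u\in[0,1]$ and $v$ in compact subsets of $(0,1)$. If $r=2$ and $\alpha\ge1$, it is uniform on $[0,1]^2$.*

**Remark 2.** For $\alpha\le1$ the tail constant $C_\sigma$ drops out. The sign of the dependence is then that of $p-p_*$, where
$$p_*=\frac{\mu_-p_++\mu_+p_-}{\mu_++\mu_-}.$$
In this range the leading term is due to volatility clustering. For an iid sample with the same marginal law, the function $d(t)$ of Proposition 7 below is $O(\mathbb E\min(1,|tZ_0|))$, which is one logarithm smaller. The same proof then gives (4) with $\rho=0$, for $v$ in compact subsets of $(0,1)$.

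Integrating (4) gives the rank correlation and a measure of pro-cyclicality.

**Corollary 3.** *Assume the conditions of Theorem 1.*

*(i) If $r=2$ and $\alpha\ge1$, Spearman's correlation between the sample quantile and the sample variance equals*
$$\frac{6\rho\,\delta_n}{\sqrt\pi}\int g^2+o(\delta_n).$$

*(ii) Let $q_n'(p)$ be the sample quantile of a later window of length $n$, separated from the first by at least $\log^2n$ observations. Let $m_{n,v}$ be the $v$-quantile of $\hat m(X,n,r)$, with $v\in(0,1)$. Then*
$$\mathbb P\big(q_n'(p)>q_n(p)\,\big|\,\hat m(X,n,r)\le m_{n,v}\big)=\frac12+\frac{\rho\,J(G^{-1}(v))}{2\sqrt\pi\,v}\,\delta_n+o(\delta_n).$$

We do not treat higher orders, or the case $r=1$.

**Idea of the proof.** The Bahadur representation used in [4] is too coarse here, since its normalised remainder is of order $n^{-1/4}$ and may exceed $\delta_n$. We use instead the exact relation between quantiles and counts. The joint characteristic function of a count and of $\sum Z_k$ is governed by one eigenvalue, as in the Nagaev–Guivarc'h method (see [10]). We show that the dependence is carried by a single derivative of this eigenvalue, which can be computed on blocks of polylogarithmic length.

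For $\alpha\le1$ this derivative is dominated by one burst. To reach a height $y$, the volatility climbs for about $\log y/\mu_+$ steps under a tilted law, and then falls for about $\log y/\mu_-$ steps. This picture is classical, see [1] for random walks and [5], [7] for affine recursions. During the burst, $X_k\le q$ essentially means $\epsilon_k<0$. The number of observations below $q$ therefore falls short of its mean by about $B\log y$.

## 3 Examples

Equation (1) contains the following models from [4].

| model | $\nu$ | $c(e)$ |
|---|---|---|
| APGARCH, including GJR-GARCH, TGARCH and PGARCH | any | $\beta_1+\alpha_1(\lvert e\rvert-\gamma_1e)^\nu$ |
| GARCH, and ARCH when $\beta_1=0$ | 2 | $\beta_1+\alpha_1e^2$ |
| NGARCH | 2 | $\beta_1+\alpha_1(e+\gamma_1)^2$ |

Take $\alpha_1>0$ and $\beta_1\ge0$, with $|\gamma_1|<1$ in the first row. Under $(D)$, the variable $A_0$ is unbounded, has a density, and has a finite negative moment. If the innovations have all moments, $(K)$ is therefore equivalent to the stationarity condition $\mathbb E\log c(\epsilon_0)<0$.

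*Symmetric models.* Suppose that $\epsilon_0$ is symmetric and that $c(e)$ is a nondecreasing function of $|e|$. Then $\rho$ has the sign of $p-\frac12$, so the rates of Theorem 1 are exact for every $p\ne\frac12$.

For $\alpha\le1$ this holds because $p_+=p_-=\frac12$. For $\alpha>1$ we have $\tau=0$, and averaging over the signs gives
$$\Sigma=\tfrac12\operatorname{sgn}(q)\sum_k\operatorname{Cov}(1_{|X_0|>|q|},|X_k|^r).$$
All these variables are nondecreasing in the independent variables $|\epsilon_l|$. Each covariance is thus nonnegative by Harris's inequality, and the one at lag 0 is positive when $q\neq0$.

*The sample variance of a GARCH(1,1) process.* If the variance is finite and the fourth moment is not, then $2<\kappa\le4$ and the decay can be very slow. It is $n^{-1/6}$ for $\kappa=3$ and $n^{-1/14}$ for $\kappa=3.5$.

In the integrated case $\alpha_1+\beta_1=1$, we have $\alpha=1$ and $\int g^2=\pi^{-2}$. For symmetric innovations and $p\ne\frac12$, Spearman's correlation is then equivalent to
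$$\frac{3(2p-1)}{2\pi^{5/2}\varsigma}\left(\frac1{\mathbb E[c(\epsilon_0)\log c(\epsilon_0)]}+\frac1{|\mathbb E\log c(\epsilon_0)|}\right)\frac{\log^2n}{\sqrt n}.$$

*Leverage.* If $\epsilon_0$ is symmetric and $c(-e)>c(e)$ for $e>0$, then $p_+>\frac12=p_-$. For $\alpha\le1$, all sample quantiles with $\frac12\le p<p_*$ therefore depend negatively on the dispersion, although the marginal law is symmetric.

## 4 Proofs

For a threshold $x\in\mathbb R$, put $Y_k=F_X(x)-1_{X_k\le x}$ and
$$S_n=\sum_{k=1}^nY_k,\qquad T_n=\sum_{k=1}^nZ_k,\qquad \phi_n(s,t)=\mathbb Ee^{isS_n+itT_n}.$$
Then
$$\{q_n(p)\le x\}=\{S_n\le nF_X(x)-\lceil np\rceil\}. \tag{5}$$
We also put $\gamma=\frac34\min(1,\alpha)$, and $V(v)=v^\zeta$ with $\zeta=\frac13\min(\nu,\kappa)$. Subadditivity in (1) gives, for $j=1,2$,
$$\mathbb E[V(\sigma_m)^j\mid\sigma_0=v]\le(\mathbb EA_0^{j\zeta})^mV(v)^j+C. \tag{6}$$

Five auxiliary results precede the proof of the theorem.

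**Lemma 4.** *There are $\theta<1$ and bounded functions $\ell,\chi$ on a neighbourhood of the origin in $\mathbb C\times\mathbb R$, holomorphic in $s$ and vanishing at the origin, with the following properties. All constants are uniform in $x$.*

*(a) For large $n$, $\phi_n(s,t)=\exp\{n\ell(s,t)+\chi(s,t)+O(\theta^n)\}$, and the error is holomorphic in $s$.*

*(b) $|\ell(s,t)-\ell(s,0)|+|\chi(s,t)-\chi(s,0)|\le C|t|^\gamma$.*

*(c) $\ell(s,0)=-\varsigma_x^2s^2/2+O(|s|^3)$, where $\varsigma_x\to\varsigma>0$ as $x\to q$.*

*(d) The process $(X_k)$ is geometrically $\beta$-mixing, and $\mathbb P(|S_n|>z)\le Ce^{-c_0z^2/n}$. This inequality also holds for non-stationary starts with $\mathbb EV(\sigma_1)$ bounded.*

**Proof.** Consider measurable functions on $[\omega^{1/\nu},\infty)$ with the norm $\sup|f|/V$, and the operators
$$P_{s,t}f(v)=\mathbb E[e^{isY_0+itZ_0}f(\sigma_1)\mid\sigma_0=v],\qquad Qf=\mathbb Ef(\sigma_0).$$
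The map $s\mapsto P_{s,t}$ is holomorphic because $|Y_0|\le1$. We claim that for each $\eta>0$ there is an $m$ such that $\|P_{s,t}^m-Q\|\le\eta$ for $(s,t)$ near the origin.

Let $\|f\|\le1$. By (6), both $|P^m_{s,t}f(v)|$ and $|Qf|$ are at most $\eta V(v)/2$ when $v\ge v_0(\eta)$, $m$ is large and $|s|\le1/m$.

For $v\le v_0$, drive the chain started at $v$ and a stationary chain by the same innovations. Their ratio tends to 1, uniformly in $v$. Since $\log A_0$ has a density, one further step turns this into convergence in total variation. By Cauchy–Schwarz and (6) with $j=2$, we get $P_{0,0}^mf(v)\to Qf$ uniformly in $f$ and in $v\le v_0$. Finally, for fixed $m$, dominated convergence gives $P^m_{s,t}f(v)\to P^m_{0,0}f(v)$ as $(s,t)\to0$, uniformly in $f$, $x$ and $v\le v_0$. This proves the claim.

For small $\eta$, the operator $P^m_{s,t}$ thus has one simple eigenvalue in $|z-1|<\frac12$. The rest of its spectrum lies in $|z|<\frac14$, and the resolvents are uniformly bounded on both circles. The rank-one spectral projection is close to $Q$ and commutes with $P_{s,t}$, which acts on its range as a scalar $\lambda(s,t)$. Since $\phi_n=QP^n_{s,t}1$, we obtain, with $\theta=2^{-1/m}$,
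$$\phi_n=\lambda^n\big(e^\chi+O(\theta^n)\big),\qquad \lambda=\phi_{L+1}/\phi_L+O(\theta^L)\quad\text{for large }L. \tag{7}$$
The second identity shows that $\lambda\to1$ at the origin. Putting $\ell=\log\lambda$ gives (a).

For (b), take $\gamma<\gamma'<\min(1,\alpha)$. Then
$$|\phi_k(s,t)-\phi_k(s,0)|\le Cke^{k|s|}|t|^{\gamma'}.$$
Use this in (7) with $n=L=\lceil\log|t|/\log\theta\rceil$. After shrinking the neighbourhood, the factors $L$, $e^{L|s|}$ and $|\lambda|^{\pm L}$ are bounded by an arbitrarily small power of $1/|t|$, up to a constant. This gives (b).

At the origin we have $\|P^n_{0,0}-Q\|\le C\theta^n$, which implies geometric $\beta$-mixing. By the covariance inequality for mixing sequences, the series defining $\varsigma^2$ and $\Sigma$ converge uniformly when $q$ is replaced by $x$. They are therefore continuous in $x$. Differentiating (a) at the origin gives the expansion in (c). For small real $u$ it follows that $P^n_{-iu,0}1\le Ce^{Cnu^2}V$, and Chernoff's bound gives (d).

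It remains to show that $\varsigma>0$. Take $x=q$ and put $b(v)=\sum_{k\ge0}\mathbb E[Y_k\mid\sigma_0=v]$. This function is continuous and $O(V)$. The variables $Y_k+b(\sigma_{k+1})-b(\sigma_k)$ are martingale differences with variance $\varsigma^2$.

If $\varsigma=0$, then $|b(\sigma_1)-b(\sigma_0)|\ge\min(p,1-p)$ almost surely. By continuity, this holds on the product of the supports of $\sigma_0$ and $A_0$. Take $a<1$ in the support of $A_0$. The support of $\sigma_0$ is closed and invariant under $v\mapsto(\omega+a^\nu v^\nu)^{1/\nu}$, so it contains the fixed point of this map. This is a contradiction. $\square$

Put $a_n=(Kn)^{1/\alpha}$ if $\alpha<2$, and $a_n=(Kn\log n)^{1/2}$ if $\alpha=2$. The next lemma follows the approach of [9] and [6]. We include its proof because we need the boundary cases and the uniform bound.

**Lemma 5.** *We have $0<K<\infty$ and $W_n:=(T_n-b_n)/a_n\overset d\to G$, where $b_n=0$ if $\alpha<1$, $b_n=O(n\log n)$ if $\alpha=1$, and $b_n=n\mathbb EZ_0$ if $\alpha>1$. Moreover,*
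$$|\phi_n(0,t/a_n)|\le Ce^{-c_0|t|^{\alpha/2}}\qquad\text{for }|t|\le c_0a_n. \tag{8}$$
*If $\alpha<1$, then $\ell(0,t)\sim K\psi(t)$ as $t\to0$.*

**Proof.** By conjugation we may let $t\downarrow0$. Put $L=\lceil\log^{3/2}(1/t)\rceil$. A superscript $v$ refers to the recursion started at $\sigma_0=v$, and $T^v=\sum_{0\le k<L}Z_k^v$. With $H_t(v)=\mathbb Ee^{itT^v}-\phi_L(0,t)$, the Markov property and (7) give
$$\lambda(0,t)=\mathbb Ee^{itZ_0}+(1+o(1))I(t)+O(\theta^L),\qquad I(t)=\mathbb E[(e^{itZ_0}-1)H_t(\sigma_1)]. \tag{9}$$

Let $\Pi_k=A_0\cdots A_{k-1}$ and $\nu'=\min(1,\nu)$. Since $(\sigma_k^v)^\nu=(\sigma_k^0)^\nu+(v\Pi_k)^\nu$, we have, for $v\ge\omega^{1/\nu}$,
$$v^{-r}|Z_k^v-Z_k^0|\le C(1+|\epsilon_k|^r)\,\Pi_k^{\nu'}(1+\sigma_k^0+\Pi_k)^{r-\nu'}.$$
Let $0<\beta\le1$ with $\beta<\alpha$. By Hölder's inequality, the $\beta$-th moment of the right side decays geometrically in $k$. Hence $v^{-r}(T^v-T^0)$ is bounded in $L^\beta$, and it tends to $R$ in $L^\beta$ as $v,L\to\infty$. Also $tT^0\to0$ in probability. It follows that
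$$|H_t(v)|\le C(tv^r)^\beta,\qquad H_t(v)\to\mathbb Ee^{iuR}-1\quad\text{when }tv^r\to u>0.$$

Write $I(t)=\mathbb E\,I_t(t\sigma_0^r)$ by conditioning on $\sigma_0$. Choose $\beta$ slightly above $\alpha/2$ if $\alpha<2$, and $\beta=1$ if $\alpha=2$. Then $|I_t(u)|\le C\min(1,u^{2\beta})$, and locally uniformly in $u>0$,
$$I_t(u)\to\mathbb E[(e^{iuw}-1)(e^{iuR'}-1)].$$

For $\alpha<2$, relation (2) and Fubini's theorem now give
$$t^{-\alpha}I(t)\to C_\sigma\mathbb E[\psi(R)-\psi(w)-\psi(R')],$$
and this expectation converges absolutely. If $\alpha\ne1$, the limit is $(K-C_\sigma\mathbb Ew^\alpha)\psi(1)$, so $K$ is finite. If $\alpha=1$, then $K=C_\sigma\mathbb Ew$, and the limit is purely imaginary and only changes $b_n$.

For $\alpha=2$, the convergence in $L^1$ gives $I_t(u)/u^2\to-\mathbb E[wR']$ when $u\to0$ and $u/t\to\infty$. By (2),
$$I(t)\sim-2C_\sigma\mathbb E[wR']\,t^2\log(1/t)=-(K-C_\sigma\mathbb Ew^2)\,t^2\log(1/t).$$

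In all cases $K>0$, since $w>0$. The variable $Z_0$ is bounded below and satisfies $\mathbb P(Z_0>y)\sim C_\sigma\mathbb Ew^\alpha y^{-\alpha}$. Insert the classical expansion of its characteristic function into (9). The difference $\ell-(\lambda-1)=O(|\lambda-1|^2)$ is negligible, so $n\ell(0,t/a_n)-itb_n/a_n\to\psi(t)$ for each fixed $t$. As $t\to0$, we also obtain the stated equivalence for $\alpha<1$, and
$$\operatorname{Re}\ell(0,t)\sim K\operatorname{Re}\psi(t)\quad(\alpha<2),\qquad \operatorname{Re}\ell(0,t)\sim-Kt^2\log(1/|t|)\quad(\alpha=2).$$
These relations imply (8). $\square$

We now describe a burst. Let $B_x$ be defined by (3) with $F_X(x)$ in place of $p$.

**Lemma 6.** *Let $h$ be large, $1\le y\le e^{2h}$ and $|x-q|\le1$. Let $\mathcal I=[-k_0,k_1]$, with integers $k_0,k_1\in[h^{9/8},3h^{3/2}]$. Let $\mathcal E$ be the event that $y<|X_0|\le2y$ and that at least one of the inequalities*
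$$\Big|\sum_{k\in\mathcal I}Y_k-B_x\log y\Big|\le h^{9/10},\qquad \max_{k\in\mathcal I}|X_k|\le ye^{h^{9/10}} \tag{10}$$
*fails. Then $\mathbb P(\mathcal E)\le Cy^{-\kappa}h^{-10}$.*

**Proof.** We have $|X_0|^\nu=\omega\sum_{j\ge0}D_j^\nu$, where $D_j=|\epsilon_0|A_{-1}\cdots A_{-j}$. On $\mathcal E$, therefore, $D_j\ge c_0y(1+j)^{-2/\nu}$ for some $j$. By Markov's inequality with exponent $\kappa/2$, the indices $j>C_1h$ contribute $O(e^{-3\kappa h})$ if $C_1$ is large.

For $j\le C_1h$, let $\mathbb P_j$ have density $D_j^\kappa/\mathbb E|\epsilon_0|^\kappa$ with respect to $\mathbb P$. The index $j$ contributes at most $Ch^{2\kappa/\nu}y^{-\kappa}\mathbb P_j(\mathcal E)$. It suffices to show that $\mathbb P_j(\mathcal E)$ is *negligible*, meaning smaller than every power of $1/h$, uniformly in $j$.

Under $\mathbb P_j$ the innovations remain independent. By Hölder's inequality, $|\log A_k|$ and $\big|\log|\epsilon_k|\big|$ have a uniformly bounded exponential moment. The pair $(\log A_k,1_{\epsilon_k<0})$ has mean $(\mu_+,p_+)$ for $-j\le k<0$. It has mean $(-\mu_-,p_-)$ for $k<-j$ and for $k>0$.

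By Bernstein's inequality and (2), outside a negligible event, each of the following is at most $h^{4/5}$ in absolute value:

- the centred sum of this pair over any subinterval of $\mathcal I$;
- $\log|\epsilon_k|$, for every $k\in\mathcal I$;
- $\log\sigma_{-k_0}$.

Iterating (1) from time $-k_0$ writes $\sigma_k^\nu$ as a sum of $O(h^{3/2})$ positive terms. Hence, for $k\in\mathcal I$,
$$\log|X_k|=\max_{-k_0\le l\le k}\sum_{l\le l'<k}\log A_{l'}+O(h^{4/5})=\big[\min\{\mu_+(j+k),\ \mu_+j-\mu_-k\}\big]_++O(h^{4/5}).$$
If $y<|X_0|\le2y$, this forces $\mu_+j=\log y+O(h^{4/5})$. The second inequality in (10) follows.

Let $j'=\lceil\mu_+j/\mu_-\rceil$. For all but $O(h^{4/5})$ indices $k\in[-j,j']$ we have $|X_k|>|x|$, and then $Y_k=F_X(x)-1_{\epsilon_k<0}$. Thus
$$\sum_{k=-j}^{j'}Y_k=j(F_X(x)-p_+)+j'(F_X(x)-p_-)+O(h^{4/5})=B_x\log y+O(h^{4/5}).$$

Before time $-j$ the process has its stationary law. By Lemma 4(d), the sum over $[-k_0,-j)$ is $O(h^{4/5})$ outside a negligible event.

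From time $j'+1$ on, the process has its original transition law, and $\log\sigma_{j'+1}=O(h^{4/5})$. Condition on such a value. By (6), the mean of $V$ is bounded after $O(h^{4/5})$ further steps, which contribute $O(h^{4/5})$ to the sum. Lemma 4(d) then handles the remaining indices in the same way. This proves the first inequality in (10). $\square$

The next proposition is the source of the different regimes.

**Proposition 7.** *Let $d(t)=-i\,\partial_s\ell(0,t)$ and $h=\log(1/|t|)$. As $(x,t)\to(q,0)$,*
$$d(t)=\begin{cases}i\Sigma t+o(|t|),&\alpha>1,\\[2pt] \dfrac{iBK}{2r}\,th^2+o(|t|h^2),&\alpha=1,\\[6pt] \dfrac{BK}r\,h\,\psi(t)+o(|t|^\alpha h),&\alpha<1.\end{cases}$$

**Proof.** Put $L=\lceil h^{3/2}\rceil$. For $N\in\{L,2L\}$, let $\Xi_N=\mathbb E[S_N(e^{itT_N}-1)]$. Differentiate Lemma 4(a) at $s=0$ for both values of $N$, using Cauchy's estimate for the error, and subtract. Since $\mathbb ES_N=0$,
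$$L\,d(t)=\frac{\Xi_{2L}}{\phi_{2L}(0,t)}-\frac{\Xi_L}{\phi_L(0,t)}+O(\theta^L). \tag{11}$$
Both denominators tend to 1, and $\theta^L$ is smaller than every power of $|t|$.

*Case $\alpha>1$.* For $0<\eta<\alpha-1$, Taylor's formula gives
$$\Xi_N=it\operatorname{Cov}(S_N,T_N)+O(N^3|t|^{1+\eta})=itN(\Sigma+o(1)),$$
and (11) gives the result.

*Reductions for $\alpha\le1$.* Write $e^{itT_N}-1=\sum_{k=1}^N\Delta_k$, where
$$\Delta_k=(e^{itZ_k}-1)\,e^{it(Z_{k+1}+\dots+Z_N)}.$$
By (2), $\mathbb E|\Delta_k|=O(e_t)$, where $e_t=|t|^\alpha$ if $\alpha<1$, and $e_t=|t|h$ if $\alpha=1$. In $\Xi_N=\sum_k\mathbb E[S_N\Delta_k]$ we may neglect terms of order $o(Nhe_t)$.

Lemma 4(d) gives $\mathbb P(|S_N|>h^{4/3})\le Ce^{-c_0h^{7/6}}$. So the indices $k$ within $h^{9/8}+1$ of an endpoint contribute $O(h^{9/8+4/3}e_t)=o(Nhe_t)$.

For each other index $k$, use $|S_N|\le N$ to discard the events $|X_k|\le1$ and $|X_k|>e^{2h}$. Discard also the events $\mathcal E$ of Lemma 6, shifted to time $k$, for $y=1,2,4,\dots\le e^{2h}$. The total cost of the latter is at most
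$$CN^2h^{-10}\sum_y\min(1,|t|y^r)\,y^{-\kappa}=O(N^2h^{-10}e_t).$$
All these reductions remain valid if $S_N$ is replaced by a variable bounded by $Ch$. On what is left, (10) gives
$$S_N=B_x\log|X_k|+O(h^{9/10}),\qquad \max_{1\le l\le N}|X_l|\le|X_k|e^{h^{9/10}}. \tag{12}$$

*Case $\alpha<1$.* By (2), the event $|r\log|X_k|-h|>\sqrt h$ contributes only $O(e_te^{-c_0\sqrt h})$ to $\mathbb E|\Delta_k|$. We may therefore replace $S_N$ by $B_xh/r$, which gives
$$\Xi_N=\frac{B_xh}r\,(\phi_N(0,t)-1)+o(Nh|t|^\alpha).$$
Here $\phi_N(0,t)-1=O(N|t|^\alpha)$. Lemmas 4(a) and 5 give $\phi_{2L}(0,t)-\phi_L(0,t)\sim LK\psi(t)$. The result follows from (11).

*Case $\alpha=1$.* The event $|X_k|^r>e^{h-h^{0.95}}$ contributes $O(|t|h^{0.95})=o(e_t)$ to $\mathbb E|\Delta_k|$. It can be discarded, since $S_N=O(h)$ by (12).

On its complement, (12) gives $|t|\sum_l|Z_l|=o(1)$, so $\Delta_k=itZ_k(1+o(1))$ uniformly. Now $\mathbb P(|X_0|^r>y)\sim K/y$ and $\mathbb E|X_0|\log^+|X_0|<\infty$. Hence
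$$\mathbb E\big[Z_0\log|X_0|\,;\,1<|X_0|^r\le e^{h-h^{0.95}}\big]\sim\frac{Kh^2}{2r}.$$
Thus $\Xi_N=itNh^2\,(BK/(2r)+o(1))$, and (11) concludes. $\square$

The last auxiliary result removes the sample mean. Put $\hat W_n=(n\,\hat m(X,n,r)-b_n)/a_n$.

**Lemma 8.** *There is $\eta_1>0$ such that, with probability $1-O(1/n)$,*
$$|\hat W_n-W_n|\le n^{-\eta_1}\delta_n(1+|W_n|).$$
*If $r=2$ and $\alpha\ge1$, then also $\mathbb P(|\hat W_n-W_n|>\eta\delta_n)=o(\delta_n)$ for each $\eta>0$.*

**Proof.** Write $U\lesssim U'$ if, for every $\eta>0$, we have $U\le n^\eta U'$ outside an event whose probability is smaller than every power of $1/n$. Put $M_0=n^{1/\kappa}$ and $M=\max(M_0,|X_1|,\dots,|X_n|)$.

Let $|u(z)|\le C(1+|z|^j)$. Put $\bar u=\mathbb Eu(X_0)$ if $j<\kappa$, and $\bar u=0$ otherwise. For $M_0\le y\le e^{\log^2n}$, the truncation $u_y(z)=u(z)1_{|z|\le y}$ satisfies, by (2),
$$n\,\mathbb Eu_y(X_0)^2\lesssim n+y^{2j},\qquad n\,|\mathbb Eu_y(X_0)-\bar u|\lesssim y^j.$$
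Split the indices into residue classes modulo $\lceil\log^2n\rceil$. By $\beta$-mixing, each subsample is within $Cn\theta^{\log^2n}$ of an iid sample in total variation. Bernstein's inequality gives
$$\Big|\sum_k(u_y(X_k)-\bar u)\Big|\lesssim\sqrt n+y^j,\qquad\text{and hence}\qquad\Big|\sum_k(u(X_k)-\bar u)\Big|\lesssim\sqrt n+M^j. \tag{13}$$
The second bound follows from the first by a union bound over dyadic $y$. In particular, $|\bar X_n|\lesssim(\sqrt n+M)/n$.

If $\alpha<1$, the mean value theorem and Jensen's inequality give
$$|n\hat m-T_n|\le C|\bar X_n|\sum_k|X_k|^{r-1}\lesssim\sqrt n+M+\frac{M^{r-1}}{\sqrt n}+\frac{M^r}n.$$
Since $M\ge n^{1/\kappa}$, $\kappa<r$ and $r\ge2$, this is $O(n^{-1/2-2\eta_1}M^r)$ for some $\eta_1>0$.

If $\alpha\ge1$, Taylor's formula gives
$$|n\hat m-T_n|\le|\bar X_n|\,\Big|\sum_k(r|X_k|^{r-1}\operatorname{sgn}X_k-\tau)\Big|+C\bar X_n^2\sum_k|X_k|^{r-2}.$$
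By (13), the right side is
$$\lesssim n^{-1}(\sqrt n+M)(\sqrt n+M^{r-1})+n^{-2}(\sqrt n+M)^2(n+M^{r-2}).$$
The ratio of this bound to $M^r$ decreases in $M$. At $M=M_0\le\sqrt n$, it is $O(n^{1/2-1/\alpha-1/r})$.

In both cases, therefore, $|n\hat m-T_n|\lesssim n^{-2\eta_1}\delta_nM^r$ for some $\eta_1>0$. For large $n$ we also have
$$T_n\ge\sum_kZ_k1_{|X_k|\le M_0}+\tfrac12M^r1_{M>M_0}.$$
The first bound in (13), with $y=M_0$, then gives $M^r\lesssim a_n(1+|W_n|)$. This proves the first assertion.

If $r=2$, then $T_n-n\hat m=(\sum_kX_k)^2/n$. The variables $X_k1_{\sigma_k\le n^{3/4}}$ are martingale differences. For $\kappa\ge2$, Chebyshev's inequality therefore gives
$$\mathbb P(|\hat W_n-W_n|>\eta\delta_n)\le n\,\mathbb P(\sigma_0>n^{3/4})+\frac{\mathbb E[\sigma_0^2;\sigma_0\le n^{3/4}]}{\eta a_n\delta_n}=O(n^{-1/2})=o(\delta_n).\qquad\square$$

**Proof of Theorem 1.** The assertions on $\varsigma$ and $K$ are in Lemmas 4 and 5. The expansion is proved in three steps.

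In the first two steps, $x=x_n$ is any sequence tending to $q$, and $U_n=S_n/(\varsigma\sqrt n)$. In all four regimes,
$$\delta_n\sqrt n\to\infty,\qquad\delta_na_n^\gamma\to\infty. \tag{14}$$
Fix $\eta>0$.

*Step 1: The joint characteristic function.* Put
$$\Psi_n(s,t)=\mathbb Ee^{isU_n+itW_n}-\mathbb Ee^{isU_n}\,\mathbb Ee^{itW_n}.$$
Lemma 4(b), (c) and Cauchy's estimates give
$$\ell(s,t)-\ell(s,0)-\ell(0,t)=is\,d(t)+O(s^2|t|^\gamma).$$
The corresponding difference for $\chi$ is $O(|s||t|^\gamma)$. For $|s|,|t|\le1/(\eta\delta_n)$, it follows that
$$\Psi_n=\mathbb Ee^{isU_n}\,\mathbb Ee^{itW_n}\,(e^{E_n}-1),\qquad E_n=\frac{is\sqrt n}\varsigma\,d(t/a_n)+O\big((|s|+s^2)|t/a_n|^\gamma+\theta^n\big).$$

The Fourier transform of $J$ is $\hat J(t)=e^{\psi(t)}$ if $\alpha\ge1$. If $\alpha<1$, then $t\psi'(t)=\alpha\psi(t)$, so $\hat J(t)=\alpha\psi(t)e^{\psi(t)}/(it)$. By Lemma 5, Proposition 7 and (14), for $st\ne0$,
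$$\frac{\Psi_n(s,t)}{(is)(it)\,\delta_n}\longrightarrow\rho\,e^{-s^2/2}\hat J(t). \tag{15}$$

We show that (15) holds in $L^1(\mathbb R^2)$ when its left side is restricted to the square $|s|,|t|\le1/(\eta\delta_n)$.

The elementary bound $|\Psi_n|\le Cn^2|s||t|^\gamma$ disposes of the region $\min(|s|,|t|)\le e^{-\sqrt n}$. Elsewhere on the square, $\theta^n=o(\delta_n|st|)$. Proposition 7 gives $\sqrt n\,|d(t/a_n)|\le C\delta_n(|t|^\gamma+|t|)$. Hence
$$|E_n|\le C\delta_n(|s|+s^2)(|t|^\gamma+|t|),\qquad|E_n|\le C_\eta|s|+o(1)(1+s^2).$$
Lemma 4(c) and (14) give $|\mathbb Ee^{isU_n}|\le Ce^{-s^2/4}$ on the square. Together with (8), these bounds dominate the left side of (15) by the integrable function
$$C_\eta\,e^{-s^2/8}(1+|t|^{\gamma-1})\,e^{-c_0|t|^{\alpha/2}}.$$

*Step 2: Smoothing and inversion.* Esseen's concentration inequality states that, for any random variable $U$ and any $\varepsilon>0$,
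$$\sup_z\mathbb P(|U-z|\le\varepsilon)\le C\varepsilon\int_{|s|\le1/\varepsilon}|\mathbb Ee^{isU}|\,ds.$$
For large $n$ it gives
$$\sup_z\mathbb P(|U_n-z|\le\eta\delta_n)+\sup_y\mathbb P(|W_n-y|\le\eta\delta_n)\le C\eta\delta_n, \tag{16}$$
with $C$ independent of $\eta$.

Let $\xi_1,\xi_2$ be iid, integrable and independent of the sample, with a characteristic function $\Omega$ supported in $[-1,1]$. Put
$$D_n(z,y)=\operatorname{Cov}(1_{U_n\le z},1_{W_n\le y}).$$
Define $\tilde D_n$ in the same way from $U_n+\eta\delta_n\xi_1$ and $W_n+\eta\delta_n\xi_2$. Conditioning on $\xi_1,\xi_2$ and using (16) gives $|D_n-\tilde D_n|\le C\eta\delta_n$.

By the inversion formula and the Riemann–Lebesgue lemma,
$$\tilde D_n(z,y)=\frac1{4\pi^2}\iint e^{-isz-ity}\,\frac{\Psi_n(s,t)}{(is)(it)}\,\Omega(\eta\delta_ns)\,\Omega(\eta\delta_nt)\,ds\,dt.$$
Step 1 shows that $\tilde D_n(z,y)/\delta_n\to\rho\,\varphi(z)J(y)$ uniformly. Since $\eta$ is arbitrary,
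$$\sup_{z,y}|D_n(z,y)-\rho\,\delta_n\varphi(z)J(y)|=o(\delta_n). \tag{17}$$

*Step 3: Return to the estimators.* It suffices to prove (4) along an arbitrary sequence $(u_n,v_n)$ in the stated range.

The functions $\varphi\circ\Phi^{-1}$ and $J\circ G^{-1}$ extend continuously to $[0,1]$ and vanish at both ends. Every copula is within $\min(u,1-u,v,1-v)$ of $uv$. We may therefore assume that $u_n,v_n\in[1/n,1-1/n]$.

Choose $x_n$ and $y_n$ such that
$$\mathbb P(q_n(p)\le x_n)=u_n,\qquad \mathbb P(\hat W_n\le y_n)=v_n.$$
Since $F_X$ is strictly increasing, (5) and Lemma 4(d) imply $x_n\to q$. By (5), $\{q_n(p)\le x_n\}=\{U_n\le z_n\}$ for some $z_n$. The weak convergence of $U_n$ and $\hat W_n$ gives $\Phi(z_n)-u_n\to0$ and $G(y_n)-v_n\to0$.

If $v_n$ stays in a compact subset of $(0,1)$, then $y_n$ is bounded. By the first part of Lemma 8 and (16), the events $\{\hat W_n\le y_n\}$ and $\{W_n\le y_n\}$ then differ by a set of probability $o(\delta_n)$. If $r=2$ and $\alpha\ge1$, the second part of Lemma 8 gives the same conclusion for arbitrary $y_n$. Hence
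$$\mathcal C_n(u_n,v_n)-u_nv_n=D_n(z_n,y_n)+o(\delta_n),$$
and (17) proves (4). $\square$

**Proof of Corollary 3.** Spearman's correlation equals $12\iint(\mathcal C_n(u,v)-uv)\,du\,dv$. Since
$$\int_0^1\varphi(\Phi^{-1}(u))\,du=\frac1{2\sqrt\pi},\qquad\int_0^1g(G^{-1}(v))\,dv=\int g^2,$$
part (i) follows from (4).

For (ii), geometric $\beta$-mixing allows us to replace $q_n'(p)$ by an independent copy of $q_n(p)$, at a cost $o(\delta_n)$. The conditional probability then becomes $v^{-1}\int_0^1\mathcal C_n(u,v)\,du$, and (4) applies. $\square$

## References

[1] S. Asmussen. Conditioned limit theorems relating a random walk to its associate, with applications to risk reserve processes and the GI/G/1 queue. *Adv. Appl. Probab.* 14 (1982).

[2] K. Bartkiewicz, A. Jakubowski, T. Mikosch and O. Wintenberger. Stable limits for sums of dependent infinite variance random variables. *Probab. Theory Related Fields* 150 (2011).

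[3] M. Bräutigam, M. Dacorogna and M. Kratz. Pro-cyclicality beyond business cycle. *Math. Finance* 33 (2023).

[4] M. Bräutigam and M. Kratz. Bivariate FCLT for the sample quantile and measures of dispersion for augmented GARCH($p$, $q$) processes. arXiv:1906.09332 (2019).

[5] D. Buraczewski, J. F. Collamore, E. Damek and J. Zienkiewicz. Large deviation estimates for exceedance times of perpetuity sequences and their dual processes. *Ann. Probab.* 44 (2016).

[6] D. Buraczewski, E. Damek and Y. Guivarc'h. Convergence to stable laws for a class of multidimensional stochastic recursions. *Probab. Theory Related Fields* 148 (2010).

[7] J. F. Collamore and S. Mentemeier. Large excursions and conditioned laws for recursive sequences generated by random matrices. *Ann. Probab.* 46 (2018).

[8] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1 (1991).

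[9] Y. Guivarc'h and É. Le Page. On spectral properties of a family of transfer operators and convergence to stable laws for affine random walks. *Ergodic Theory Dynam. Systems* 28 (2008).

[10] L. Hervé and F. Pène. The Nagaev–Guivarc'h method via the Keller–Liverani theorem. *Bull. Soc. Math. France* 138 (2010).

[11] T. Hsing. A note on the asymptotic independence of the sum and maximum of strongly mixing stationary random variables. *Ann. Probab.* 23 (1995).

[12] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131 (1973).

[13] T. Mikosch and C. Stărică. Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. *Ann. Statist.* 28 (2000).

[14] S. Resnick and P. Greenwood. A bivariate stable characterization and domains of attraction. *J. Multivariate Anal.* 9 (1979).
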